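# What Two Edge Directions Are Worth: Exact Learning Thresholds for Message Passing on Directed Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that aggregate incoming and outgoing edges separately (Dir-GNNs) often perform much better on heterophilic graphs than networks that forget directions (MPNN-U) or follow only one (MPNN-D). The known separation between these families concerns graph isomorphism, and says neither how large the advantage is nor when it appears.

We determine the advantage for sparse directed block models whose $C$ classes have equal expected in- and out-degrees, in the limit of weak features or few labels. For each family we find the exact degree above which it beats chance. The lower bounds cover nonlinear networks of any width, and of any depth that does not grow with the graph. The better of MPNN-U and MPNN-D needs at most $(4/\pi^2+o(1))\ln^2 C$ times as many edges as Dir-GNN, and this is sharp. There are heterophilic models on which Dir-GNN is 99% accurate while both baselines stay at chance. In contrast, the factor tends to one as all classes become perfectly homophilic. When edge probabilities are bilinear in uniform binary node attributes, the Dir-GNN threshold is optimal among all algorithms.

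## 1 Introduction

Graph neural networks usually handle a directed graph by one of two shortcuts: they symmetrize it, or they pass messages in one direction. Rossi et al. [1] proposed Dir-GNN, which aggregates the two directions separately. They observed large gains on heterophilic benchmarks and none on homophilic ones, and offered two explanations. Directed multi-hop neighbourhoods can be more homophilic than undirected ones, and Dir-GNN distinguishes graphs that the shortcuts confuse. They left two questions open. When does direction raise the *effective homophily* of a graph? And what does the extra expressivity amount to on heterophilic graphs?

An isomorphism test cannot answer the second question, because it ignores the labels. The known separation also uses a different pair of graphs against each shortcut. It leaves open that, on every learning task, one of the two shortcuts is about as good as Dir-GNN.

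We measure expressivity statistically, by the number of edges per node that a family of networks needs to turn arbitrarily weak evidence into better-than-chance predictions. The three families turn out to be governed by three functions of the centred class compatibility matrix $M$. MPNN-U depends on its symmetric part, MPNN-D on its eigenvalues, and Dir-GNN on all products of $M$ and $M^\top$. Comparing them amounts to asking how large a matrix can be when both its symmetric part and its eigenvalues are small.

**Contributions.** Our results concern sparse directed block models in which degrees carry no information about the classes. Learning is studied in the limit of weak features, at depths that do not grow with the graph.

- For equal class sizes, we compute how much direction raises the population version of effective homophily (Section 3).
- We find the learning threshold of each family and, to first order, the depth needed above it. For bilinear binary-attribute models, no algorithm has a lower threshold than Dir-GNN (Section 4).
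- We prove that the largest advantage of Dir-GNN over the better baseline is a factor $(4/\pi^2)\ln^2C+O(\ln C)$ in edges. We also construct tasks that Dir-GNN nearly solves while both baselines stay at chance (Section 4.1).
- We bound the advantage in terms of class homophily, so that a large advantage requires a heterophilic class (Section 4.1).

## 2 Background

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ for the operator norm, the Frobenius norm and the spectral radius.

### 2.1 Message Passing on Directed Graphs

We use the three families of [1]. A **Dir-GNN** layer updates node $i$ from its own state and two messages. One is a function of the multiset of states of its out-neighbours, and the other is a function of the multiset of states of its in-neighbours. An **MPNN-U** layer receives only the union of the two multisets. An **MPNN-D** receives only one of them, the same one in every layer.

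All these maps, and the final decoder, are arbitrary measurable functions. They may depend on the parameters of the model below.

### 2.2 Directed Block Models

The $n$ nodes have independent labels $y_i\in\{1,\dots,C\}$, with $\mathbb P(y_i=a)=p_a>0$. Given the labels, each ordered pair $(i,j)$ of distinct nodes is an edge independently with probability $dB_{y_iy_j}/n$. The nonnegative matrix $B$ and the mean out-degree $d$ stay fixed as $n\to\infty$.

The model is *balanced* if $\sum_b p_bB_{ab}=\sum_b p_bB_{ba}=1$ for every $a$. If expected in- or out-degrees differ between classes, a one-layer MPNN-D that counts neighbours beats chance for every $d>0$. There is then no threshold to study, so we assume balance throughout.

The *compatibility matrix* $H_{ab}=B_{ab}p_b$ is stochastic, with stationary distribution $p$. Choose vectors $\xi_a\in\mathbb R^{C-1}$ whose coordinates, together with the constant function, form an orthonormal basis of $L^2(p)$. Then

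$$\sum_a p_a\xi_a=0,\qquad \sum_a p_a\xi_a\xi_a^\top=I,\qquad 1+\xi_a^\top\xi_b=\frac{\mathbf 1[a=b]}{p_a}. \tag{1}$$

Balance is equivalent to

$$B_{ab}=1+\xi_a^\top M\xi_b$$

for a real matrix $M$. It represents $H$ on functions of mean zero, so $\|M\|\le1$. Every real $(C-1)\times(C-1)$ matrix occurs after multiplication by a small enough positive constant. We put

$$S=\tfrac12(M+M^\top),\qquad K=\tfrac12(M-M^\top).$$

### 2.3 Learning from Weak Features

Given the labels, the features $x_i$ are independent of each other and of the edges, and the law of $x_i$ depends only on $y_i$. For an observation $Z$ about a label $y\sim p$, define its *information matrix*

$$Q(Z)=\mathbb E[vv^\top],\qquad v=\mathbb E[\xi_y\mid Z].$$

We fix a family of feature distributions, indexed by a strength $\varepsilon\in(0,1]$, such that $Q_0=Q(x_i)$ satisfies

$$c_1\varepsilon I\preceq Q_0\preceq c_2\varepsilon I$$

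for constants $c_1,c_2>0$. Revealing each label with probability $\varepsilon$ gives $Q_0=\varepsilon I$. Gaussian features $\sqrt\varepsilon\,\xi_y+\mathcal N(0,I)$ also qualify.

*Accuracy* means $C^{-1}\sum_a\mathbb P(\hat y_i=a\mid y_i=a)$ for a uniformly random node $i$. Chance level is $1/C$, and for equal class sizes this is ordinary accuracy. Let $\mathrm{acc}_{\mathcal M}(k,\varepsilon)$ be the upper limit, as $n\to\infty$, of the best accuracy of a $k$-layer network in the family $\mathcal M$. We say that $\mathcal M$ *learns* if

$$\liminf_{\varepsilon\to0}\ \sup_k\ \mathrm{acc}_{\mathcal M}(k,\varepsilon)>1/C .$$

Implicit constants in statements about a fixed model may depend on that model and on $c_1,c_2$, but not on $k$ or $\varepsilon$.

## 3 Heterophily in Directed Block Models

In this section only, all classes have equal size.

**Effective homophily.** A *hop* is a word $w\in\{\to,\leftarrow\}^k$. Let $M_w$ be the product obtained by writing $M$ for $\to$ and $M^\top$ for $\leftarrow$. The ends of a path of type $w$ share a class with probability

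$$h(w)=(1+\operatorname{tr}M_w)/C.$$

For an undirected path, $S^k$ replaces $M_w$. Let $h_d^{\rm eff}$ and $h_u^{\rm eff}$ be the maxima over directed and undirected hops of length $k\geq1$. These are population versions of the quantities in [1]. Unlike those, they exclude walks that revisit a node.

**Proposition 3.1.** *In a balanced model with equal class sizes,*

$$h_d^{\rm eff}=\frac{1+\max\{\operatorname{tr}S,\ \|S\|_F^2+\|K\|_F^2\}}{C},\qquad h_u^{\rm eff}=\frac{1+\max\{\operatorname{tr}S,\ \|S\|_F^2\}}{C}.$$

*The two are equal if $H_{aa}\ge H_{ab}$ for all $a,b$. They differ by exactly $\|K\|_F^2/C$ if the edge homophily $h(\to)$ is at most $1/C$.*

*Proof.* For $k\ge2$ we have $\operatorname{tr}M_w\le\|M\|_F^2\|M\|^{k-2}\le\|M\|_F^2$, with equality for $w=\,\to\leftarrow$. The same argument applies to $S$. Both formulas follow, since $\operatorname{tr}M=\operatorname{tr}S$ and $\|M\|_F^2=\|S\|_F^2+\|K\|_F^2$.

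If $H_{aa}\ge H_{ab}$ for all $a,b$, then $\sum_bH_{ab}^2\le H_{aa}$. Summing over $a$ gives $\|M\|_F^2\le\operatorname{tr}S$. If $h(\to)\le1/C$, then $\operatorname{tr}S\le0$. ∎

This agrees with the finding of [1] that the mixed two-hops are the most homophilic ones on heterophilic data.

**From the best hop to all hops.** Let $\bar w$ be $w$ traversed backwards, so that $h(w\bar w)-1/C=\|M_w\|_F^2/C$. We will see that learning is controlled by the *sum* of these excess homophilies:

$$\lambda_{\rm Dir}=\lim_{k\to\infty}\Big(\sum_{|w|=k}\big(h(w\bar w)-1/C\big)\Big)^{1/k}. \tag{2}$$

Replacing the sum by a maximum gives $\|M\|^2$, attained by alternating hops. Since $\|M\|^2\le\lambda_{\rm Dir}\le2\|M\|^2$, the best single hop determines $\lambda_{\rm Dir}$ within a factor of two.

## 4 Learning Thresholds

To each family we attach a list of matrices $(M_t)$, the map $\Phi(Y)=\sum_tM_tYM_t^\top$, and the spectral radius $\lambda$ of $\Phi$.

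| Family | List $(M_t)$ | Spectral radius |
|---|---|---|
| Dir-GNN | $(M,M^\top)$ | $\lambda_{\rm Dir}=\Vert M\otimes M+M^\top\otimes M^\top\Vert$ |
| MPNN-U | $(S,S)$ | $\lambda_{\rm U}=2\Vert S\Vert^2$ |
| MPNN-D | $(M)$ or $(M^\top)$ | $\lambda_{\rm D}=\rho(M)^2$ |

**Theorem 4.1 (Thresholds).** *Fix a balanced model and one of the three families $\mathcal M$, with its value of $\lambda$.*

*(a) If $d\lambda<1$, then $\sup_k\mathrm{acc}_{\mathcal M}(k,\varepsilon)\le1/C+O(\sqrt\varepsilon)$.*

*(b) If $d\lambda>1$, then $\mathcal M$ learns. More precisely, put $k^*=\ln(1/\varepsilon)/\ln(d\lambda)$, fix $\delta\in(0,1)$ and let $\varepsilon\to0$. Networks with at most $(1-\delta)k^*$ layers have accuracy at most $1/C+o(1)$. A network of width $O(C)$, with sum aggregation and $\lceil(1+\delta)k^*\rceil$ layers, has accuracy at least*

$$\frac1C\Big(2-\frac1{d\lambda}\Big)-o(1).$$

*For Dir-GNN, the upper bounds on accuracy hold for every function of the directed $k$-hop neighbourhood.*

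The critical degree of each family is therefore $1/\lambda$. The proof is in Appendix A. The Dir-GNN that reaches its threshold is linear in the encoded features, with weights $W_\to\propto M$ and $W_\leftarrow\propto M^\top$.

**Optimality among all algorithms.** In an *attribute model*, the classes are the vectors $a\in\{\pm1\}^r$, all equally likely, and $B_{ab}=1+a^\top Nb$. Here $N$ is any real matrix for which $B\ge0$. We take the coordinates of $\xi_a$ to be the products of nonempty sets of attributes, starting with the attributes themselves. Then $M=N\oplus0$.

**Theorem 4.2 (All algorithms).** *In an attribute model with $d\lambda_{\rm Dir}<1$, consider all algorithms that read the whole directed graph and all features. As $n\to\infty$ and then $\varepsilon\to0$, their best accuracy tends to $1/C$ for the class and to $1/2$ for each attribute. If $d\lambda_{\rm U}<1$, the same holds for all algorithms that read the undirected graph and the features.*

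In these models, neither global attention nor unlimited computation can lower the Dir-GNN threshold. The proof is in Appendix B.

### 4.1 Statistical Advantage of Dir-GNN

Each baseline alone can fail at every degree: MPNN-U when $M$ is skew-symmetric, and MPNN-D when $M$ is nilpotent. The relevant comparison is thus with the better of the two. Define

$$\Gamma_C=\sup\frac{\lambda_{\rm Dir}}{\max\{\lambda_{\rm U},\lambda_{\rm D}\}},$$

over all balanced models with $C$ classes and $M\neq0$. This is the largest factor by which the critical degree of the better baseline can exceed that of Dir-GNN. Combining the outputs of the baselines does not lower their critical degree (Remark A.3).

**Theorem 4.3 (Largest advantage).** *We have $\Gamma_2=1$, $\Gamma_3=4$, and*

$$\Gamma_C=\frac4{\pi^2}\ln^2C+O(\ln C)\qquad\text{as }C\to\infty .$$

No constant multiple of the number of edges can therefore replace two-directional aggregation for all $C$. Between the thresholds, the difference in accuracy can be almost as large as possible.

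**Theorem 4.4 (Near-perfect against chance).** *Let $\eta>0$.*

*(a) There is a balanced model, with equal class sizes and edge homophily $1/C\le\eta$, on which a deep enough Dir-GNN has accuracy at least $1-\eta$ for each $\varepsilon>0$, while every MPNN-U and MPNN-D of fixed depth has accuracy at most $1/C+O(\sqrt\varepsilon)$.*

*(b) There is an attribute model on which a deep enough Dir-GNN predicts the first attribute with accuracy at least $1-\eta$ for each $\varepsilon>0$. As $n\to\infty$ and then $\varepsilon\to0$, the best accuracy on this task tends to $1/2$ for MPNN-Ds of fixed depth, and also for arbitrary algorithms on the undirected graph.*

A large gap between thresholds requires a heterophilic class.

**Proposition 4.5.** *If a balanced model has $H_{aa}\ge h>1/C$ for every class $a$, then*

$$1\le\frac{\lambda_{\rm Dir}}{\lambda_{\rm U}}\le1+\Big(\frac{(C-1)(1-h)}{Ch-1}\Big)^2 .$$

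*For $h\ge1/3$, the limiting value $1+(1-h)^2/h^2$ is attained for every $C\ge8$ divisible by four.*

With seven classes and $h=0.8$, for example, forgetting directions raises the critical degree by less than 7%. These three results are proved in Appendix C.

## 5 Related Work

**GNNs and heterophily.** Rossi et al. [1] introduced the comparison between the three families and separated them with Weisfeiler–Lehman arguments. Rubin et al. [2] relate the signal-to-noise ratio of message passing to homophily at higher hops. Baranwal et al. [3] study optimality among local classifiers on sparse undirected block models, and Baranwal [4] studies the value of depth there for two classes.

**Thresholds in block models.** The conditions $d\lambda>1$ are Kesten–Stigum conditions [5], whose role in undirected block models is well known [6, 7, 8]. Heimlicher et al. [9] consider labelled edges. Liu et al. [10] show, for a broad class of planted models, that instability of the uninformative belief-propagation fixed point permits efficient inference. We do not claim this principle as new.

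Our local lower bound follows the ideas of robust reconstruction [11] and of clustering with few labels [12]. Theorem 4.2 uses the conditioned second-moment method [13] with a sub-Gaussian bound, in the spirit of [14]. What we add is the threshold of each restricted architecture, the exact threshold for all algorithms in directed attribute models, and the sharp comparison between thresholds.

**Directed spectral methods.** The closest work on sparse directed block models is by Coste and Stephan [15]. They analyse the eigenvectors of the adjacency matrix, without side information. In a balanced model, their condition for an informative outlier is $d\lambda_{\rm D}>1$. With arbitrarily weak features, Dir-GNN has at most half that critical degree, by (6) below. It can also learn when $\lambda_{\rm D}=0$.

**Non-normal matrices.** Kahan [16] showed that the skew-Hermitian part of a matrix with real spectrum exceeds its Hermitian part by at most a logarithmic factor, and that this order is attained. Mathias [17] computed the norm of the underlying sign multiplier. Lemmas C.1 and C.2 are versions of these classical facts, with proofs included for completeness.

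## 6 Examples

The table gives the critical mean out-degrees $1/\lambda$ for four models with three equal classes. Matrices are written row by row.

| Compatibility matrix $H$ | Edge homophily | Dir-GNN | MPNN-U | MPNN-D |
|---|---|---|---|---|
| $\frac15(4,1,0;\ 0,4,1;\ 1,0,4)$ | $4/5$ | $25/26$ | $50/49$ | $25/13$ |
| $\frac13(1,2,0;\ 0,1,2;\ 2,0,1)$ | $1/3$ | $3/2$ | $\infty$ | $3$ |
| $\frac16(3,3,0;\ 1,1,4;\ 2,2,2)$ | $1/3$ | $3$ | $6$ | $\infty$ |
| $\frac14(1,3,0;\ 1,1,2;\ 2,0,2)$ | $1/3$ | $2$ | $8$ | $8$ |

In the first model, all edges between two given classes point the same way, yet direction is worth only about 6% more edges. The next two models each defeat one baseline at every degree. The last attains $\Gamma_3=4$.

## 7 Conclusion

In balanced directed block models with weak features, the advantage of two-directional aggregation can be computed from the compatibility matrix. It is small under strong homophily. Under heterophily it can reach a factor of order $\ln^2C$ in edges over both standard shortcuts, and no more. This factor is enough to separate near-perfect prediction from guessing.

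**Limitations.** We answer the two questions of [1] for block models, not for arbitrary directed graphs. Heavy-tailed degrees and frequent reciprocal edges are not covered. The lower bounds need weak features and, apart from Theorem 4.2, a depth that does not grow with $n$. Our networks are built from the model parameters, and we do not analyse training. The critical case $d\lambda=1$ is left open.

## A Analysis of the Thresholds

### A.1 Preliminaries

**Information and accuracy.** Let $v=\mathbb E[\xi_y\mid Z]$. By (1), the law of $Z$ given $y=a$ has density $1+\xi_a^\top v$ with respect to its marginal law. Also by (1), a prediction $\hat y$ based on $Z$ has accuracy $(1+\mathbb E[\xi_{\hat y}^\top v])/C$. Hence

$$\frac{1+\operatorname{tr}Q(Z)}C\ \le\ \text{best accuracy from }Z\ \le\ \frac1C+O(\|Q(Z)\|^{1/2}). \tag{3}$$

The upper bound is Cauchy–Schwarz. For the lower bound, draw $\hat y$ from the posterior. The best deterministic decoder does at least as well.

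**The map $\Phi$.** The trace of $\Phi^k(I)$ is the sum of the squared Frobenius norms of all products of $k$ matrices from the list. So $\|\Phi^k(Y)\|_F\le\|Y\|\operatorname{tr}\Phi^k(I)$, and Gelfand's formula gives

$$\lambda=\lim_{k\to\infty}(\operatorname{tr}\Phi^k(I))^{1/k}.$$

This proves (2) and the formulas for $\lambda_{\rm U}$ and $\lambda_{\rm D}$. For Dir-GNN, $\Phi$ is self-adjoint, so $\lambda$ is its norm.

The same formula shows that $\lambda$ is the spectral radius of $\Phi$ on symmetric matrices. A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius [18]. We may therefore fix

$$X\succeq0,\qquad\|X\|=1,\qquad\Phi(X)=\lambda X.$$

**Reduction to trees.** For fixed $k$, the labelled $k$-hop neighbourhood of a node converges in total variation to a Poisson tree. This is the usual coupling [7]: a breadth-first search visits $O(1)$ nodes in expectation, closes a cycle with probability $o(1)$, and has binomial offspring counts that converge to Poisson ones.

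In the tree, a node of class $a$ has independent $\mathrm{Poisson}(d)$ numbers of out-children and in-children. A child of type $t$ has class $b$ with probability

$$p_b(1+\xi_a^\top M_t\xi_b), \tag{4}$$

where $(M_t)=(M,M^\top)$.

The output of an MPNN-D is a function of the subtree reached by one type of edge. That subtree has the same description with the list $(M)$ or $(M^\top)$. The output of an MPNN-U is a function of the tree with directions erased. There each node has $\mathrm{Poisson}(2d)$ children, with classes given by (4) with the matrix $S$. Marking the children by independent fair coins gives the list $(S,S)$.

In each case, let $Q_k$ be the information matrix of the corresponding depth-$k$ tree, with its features, about the label of the root.

### A.2 Limits of Nonlinear Networks

**Lemma A.1.** *Suppose that a root has children of at most two types, as in (4). Each child of type $t$ independently sends a report whose law depends only on its class and type, and whose information matrix is $Q^{(t)}$. Let $Z$ consist of the root's feature and the reports with their types. Put $s=\|Q_0\|+\sum_t\|Q^{(t)}\|$. Then, uniformly over the laws of the reports,*

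$$Q(Z)=L+O(s^{3/2}),\qquad L=Q_0+d\sum_tM_tQ^{(t)}M_t^\top .$$

*Proof.* Let $P_t$ be the law of a type-$t$ report when the child's class is drawn from $p$, and let $v_t$ be the corresponding posterior mean. Define $P_0$ and $v_0$ likewise for the root's feature. Given root class $a$, the type-$t$ reports form a Poisson process with intensity

$$d\sum_bp_b(1+\xi_a^\top M_t\xi_b)(1+\xi_b^\top v_t)\,P_t=d\,(1+\xi_a^\top M_tv_t)\,P_t .$$

Let $R$ be the law under which the feature has law $P_0$ and the reports are independent Poisson processes with intensities $dP_t$. The density of $Z$ given $a$, with respect to $R$, is

$$\ell_a=(1+\xi_a^\top v_0)\prod_t\prod_j(1+\xi_a^\top M_tv_{t,j}),$$

where $j$ runs over the children of type $t$. Each $v_t$ has mean zero under $P_t$, and $s\le3$. The Poisson product formula therefore gives

$$\mathbb E_R[\ell_a\ell_b]=(1+\xi_a^\top Q_0\xi_b)\exp\Big(d\sum_t\xi_a^\top M_tQ^{(t)}M_t^\top\xi_b\Big)=1+\xi_a^\top L\xi_b+O(s^2).$$

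Put $\ell=\sum_ap_a\ell_a$ and $z=\sum_ap_a\ell_a\xi_a$. By (1) and $\mathbb E_R\ell=1$,

$$\mathbb E_R(\ell-1)^2=O(s^2),\qquad\mathbb E_R[zz^\top]=L+O(s^2).$$

The posterior mean at the root is $v=z/\ell$, taken to be zero when $\ell=0$. It satisfies $|v|\le\max_a|\xi_a|$, and $Q(Z)=\mathbb E_R[\ell vv^\top]$. Hence

$$Q(Z)-\mathbb E_R[zz^\top]=\mathbb E_R[(1-\ell)zv^\top].$$

By Cauchy–Schwarz, the right side is $O(s\cdot s^{1/2})$. ∎

### A.3 A Network That Reaches the Threshold

**Lemma A.2.** *Suppose that $d\lambda>1$. The family contains a $k$-layer network of width $O(C)$, with sum aggregation, whose output $u^{(k)}$ at the root of the tree satisfies $\mathbb E[u^{(k)}\mid y]=X\xi_y$. Moreover, for every unit vector $e$ with $Xe=e$,*

$$\mathbb E\big(e^\top u^{(k)}-e^\top\xi_y\big)^2\le\frac1{d\lambda-1}+\varepsilon^{-1}(d\lambda)^{-k+o(k)}. \tag{5}$$

*Proof.* Let $W_t=M_t/(d\lambda)$. We write these weights as $W_\to$ and $W_\leftarrow$, setting the unused one to zero for MPNN-D. Encode the features as

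$$u_i^{(0)}=XQ_0^{-1}\,\mathbb E[\xi_{y_i}\mid x_i].$$

Let $u_i^{(k)}$ be the sum of $W_{w_1}\cdots W_{w_k}u_j^{(0)}$ over all non-backtracking walks of length $k$ from $i$, where $w$ is the type of the walk and $j$ is its endpoint.

*Implementation.* For $k\ge1$, split $u_i^{(k)}=u_{i,\to}^{(k)}+u_{i,\leftarrow}^{(k)}$ according to the first step. Set both parts to zero for $k\le0$, and set $u_i^{(-1)}=0$. With $d_i^\to$ the out-degree of $i$, for $k\ge0$ we have

$$u_{i,\to}^{(k+1)}=W_\to\sum_{j:\,i\to j}u_j^{(k)}-W_\to W_\leftarrow\big(d_i^\to u_i^{(k-1)}-u_{i,\to}^{(k-1)}\big).$$

The second term removes the walks that leave along an edge, return along it, and then do not take it again at once. The same identity holds with the arrows exchanged.

This is a Dir-GNN that stores two consecutive iterates. If one weight is zero, it is an MPNN-D. If the weights are equal, the sum of the two identities involves only total degrees and sums over all neighbours, so it is an MPNN-U.

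*Mean.* The density formula in Appendix A.1 gives $\mathbb E[u^{(0)}\mid y=a]=XQ_0^{-1}Q_0\xi_a=X\xi_a$. On the tree, $u^{(k+1)}$ is a sum over the children, each contributing $W_t$ times the value $u^{(k)}$ of its own subtree. By (4), a type-$t$ child of a node of class $a$ has mean class vector $M_t^\top\xi_a$. By induction,

$$\mathbb E[u^{(k+1)}\mid y=a]=\lambda^{-1}\Phi(X)\xi_a=X\xi_a .$$

*Variance.* Let $V_k=\mathbb E\operatorname{Cov}(u^{(k)}\mid y)$. After averaging over the root, each child has class distribution $p$, so its value has second moment $V_k+X^2$. The covariance formula for Poisson sums gives

$$V_{k+1}=\frac{\Phi(V_k+X^2)}{d\lambda^2}.$$

Since $X^2\preceq X$ and $\Phi$ preserves the order $\preceq$,

$$V_k\preceq\frac{\Phi^k(V_0)}{(d\lambda^2)^k}+\frac X{d\lambda-1}.$$

Finally, $V_0\preceq XQ_0^{-1}X$ has norm $O(1/\varepsilon)$, and $\|\Phi^k\|=\lambda^ke^{o(k)}$. This proves (5). ∎

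*Proof of Theorem 4.1.* By Lemma A.1,

$$Q_{k+1}=Q_0+d\Phi(Q_k)+O\big((\|Q_0\|+\|Q_k\|)^{3/2}\big).$$

Fix $\beta>d\lambda$, and choose a norm $|\cdot|$ on matrices in which $d\Phi$ has operator norm less than $\beta$. There is then $s_0>0$ such that $|Q_0|,|Q_k|\le s_0$ implies $|Q_{k+1}|\le2|Q_0|+\beta|Q_k|$. By induction,

$$|Q_k|\le2|Q_0|\sum_{j=0}^k\beta^j$$

whenever the right side is at most $s_0$.

If $d\lambda<1$, take $\beta<1$. Then $\sup_k|Q_k|=O(\varepsilon)$, and (3) gives (a).

If $d\lambda>1$, take $\beta$ with $\beta^{1-\delta}<d\lambda$. The bound tends to zero uniformly for $k\le(1-\delta)k^*$, which gives the upper bound in (b).

Now let $k=\lceil(1+\delta)k^*\rceil$, and let $Z=e^\top u^{(k)}$ as in Lemma A.2. The last term of (5) tends to zero, so

$$\mathbb E[Z\,e^\top\xi_y]=1,\qquad\mathbb EZ^2\le\frac{d\lambda}{d\lambda-1}+o(1).$$

Cauchy–Schwarz gives $1\le\mathbb EZ^2\cdot e^\top Q(Z)e$. Thus $\operatorname{tr}Q(Z)\ge1-1/(d\lambda)-o(1)$, and (3) completes the proof. ∎

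**Remark A.3.** Suppose that $d\max\{\lambda_{\rm U},\lambda_{\rm D}\}<1$. Then the bound in (a) also holds for any function of the outputs, at the root, of an MPNN-U and of MPNN-Ds of both orientations.

Such a function sees at most the undirected tree, together with the edge directions at nodes joined to the root by a consistently directed path. At a non-root node on an outward path, the in-children report undirected trees, whose information is $O(\varepsilon)$. For such a node, Lemma A.1 gives

$$Q_{k+1}=dMQ_kM^\top+O(\varepsilon+\|Q_k\|^{3/2}).$$

The induction above yields $Q_k=O(\varepsilon)$. Inward paths are treated in the same way, and one more application of Lemma A.1 handles the root.

## B Comparison with Arbitrary Algorithms

Fix an attribute model. Let $G$ be the directed graph and $\lambda=\lambda_{\rm Dir}$, or let $G$ be the undirected graph and $\lambda=\lambda_{\rm U}$. Assume that $d\lambda<1$. Here $\Phi$ acts on $r\times r$ matrices, with $N$ in place of $M$, which does not change $\lambda$.

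Draw $y'$ from the posterior of the label vector given $G$, conditionally independently of $y$. Let $\nu$ be the empirical distribution of the pairs $(y_i,y_i')$, and put $D(\nu)=\mathrm{KL}(\nu\,\|\,p\otimes p)$.

**Lemma B.1.** *For every $\delta>0$ there is $c>0$ such that $\mathbb P(D(\nu)\ge\delta)\le e^{-cn}$ for all large $n$.*

*Proof.* Let $R$ be the law with independent edges of probability $q$, where $q=d/n$ in the directed case and $q=2d/n$ in the undirected case. Let $L_y$ be the density of $G$ given $y$ with respect to $R$, and let $L$ be its average over $y$.

Given $y$, the pair $ij$ is an edge with probability $q(1+\Delta_{ij})$. In the directed case, $\Delta_{ij}=y_i^\top Ny_j$. In the undirected case, $\Delta_{ij}=\frac12y_i^\top(N+N^\top)y_j+O(1/n)$. Define $\Delta'_{ij}$ likewise from $y'$, and put $\Omega=n^{-1}\sum_iy_iy_i'^\top$. For fixed $y$ and $y'$, in both cases,

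$$\mathbb E_R[L_yL_{y'}]=\prod_{ij}\Big(1+\frac q{1-q}\Delta_{ij}\Delta'_{ij}\Big)\le\exp\Big(\frac{nd}2\langle\Omega,\Phi(\Omega)\rangle+O(1)\Big).$$

Here we used $1+x\le e^x$ and $\sum_{i,j}(y_i^\top Ny_j)(y_i'^\top Ny_j')=n^2\langle\Omega,N\Omega N^\top\rangle$. In both cases $\Phi$ is self-adjoint, so $\langle\Omega,\Phi(\Omega)\rangle\le\lambda\|\Omega\|_F^2$.

Choose $\eta>0$ with $\tau=(1+\eta)d\lambda<1$. Call $y'$ *typical* if its empirical distribution $\nu'$ satisfies $\nu'\le(1+\eta)p$. Since $y'$ has the same law as $y$, this fails with exponentially small probability.

Let $\mu_b$ be the mean of $a$ under $\nu(a\mid b)$. A uniform $a\in\{\pm1\}^r$ satisfies $\mathbb Ee^{t^\top a}\le e^{|t|^2/2}$. The variational formula for relative entropy then gives $|\mu_b|^2\le2\,\mathrm{KL}(\nu(\cdot\mid b)\,\|\,p)$. We have $\Omega=\sum_b\nu'(b)\mu_bb^\top$, and $\sum_b\nu'(b)bb^\top\preceq(1+\eta)I$ for typical $y'$. Hence

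$$\|\Omega\|_F^2\le(1+\eta)\sum_b\nu'(b)|\mu_b|^2\le2(1+\eta)D(\nu).$$

So $\mathbb E_R[L_yL_{y'}]\le e^{n\tau D(\nu)+O(1)}$ for typical $y'$.

The triple $(y,y',G)$ has density $L_yL_{y'}/L$ with respect to two independent prior samples and $R$. Under independent priors, each of the polynomially many values of $\nu$ has probability at most $e^{-nD(\nu)}$. Also, for any $\beta>0$,

$$\mathbb P(L<e^{-\beta n})=\mathbb E_R\big[L\,\mathbf 1[L<e^{-\beta n}]\big]\le e^{-\beta n}.$$

It follows that

$$\mathbb P(D(\nu)\ge\delta,\ y'\text{ typical})\le e^{-\beta n}+n^{O(1)}e^{\beta n-(1-\tau)\delta n}.$$

Take $\beta=(1-\tau)\delta/2$. ∎

*Proof of Theorem 4.2.* Fix $\delta>0$. Let $f_i\in\mathbb R^{C-1}$ be vectors of norm at most one, at first computed from $G$ alone. Let $\mathcal E$ be the event

$$F:=\frac1n\sum_if_i^\top\xi_{y_i}\ge\delta .$$

The overlap $\omega=n^{-1}\sum_i\xi_{y_i}^\top\xi_{y_i'}$ is at most $C$. It is a linear function of $\nu$ that vanishes at $p\otimes p$. By Pinsker's inequality and Lemma B.1, $\mathbb P(\omega\ge\delta^2/2)$ is exponentially small.

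Condition on $G$ and on $\mathcal E$ holding for both $y$ and $y'$. By Cauchy–Schwarz, the conditional mean of $\omega$ is

$$\frac1n\sum_i\big|\mathbb E[\xi_{y_i}\mid G,\mathcal E]\big|^2\ge\delta^2 .$$

So $\omega\ge\delta^2/2$ with conditional probability at least $\delta^2/(2C)$. Therefore

$$\mathbb P(\mathcal E)^2\le\mathbb E\big[\mathbb P(\mathcal E\mid G)^2\big]\le\frac{2C}{\delta^2}\,\mathbb P(\omega\ge\delta^2/2).$$

Thus $\mathbb P(\mathcal E)\le e^{-c_\delta n}$ for some $c_\delta>0$ and all large $n$, uniformly over the functions $f_i$.

Now let $f_i$ depend on the features as well. If the features were independent of $(y,G)$, with the same marginal law, the bound would still hold. The relative entropy of the true law from that one is

$$nI(y_1;x_1)\le n\operatorname{tr}Q_0=O(n\varepsilon),$$

because relative entropy is at most $\chi^2$-divergence. Data processing applied to $\mathcal E$ gives

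$$\mathbb P(\mathcal E)\le\frac{O(n\varepsilon)+\ln2}{c_\delta n}.$$

Hence $\limsup_n\sup_f\mathbb EF\le\delta+O(\varepsilon/c_\delta)$. Let $\varepsilon\to0$ and then $\delta\to0$.

For class predictions, take $f_i=\xi_{\hat y_i}/\sqrt C$; the accuracy is $(1+\sqrt C\,\mathbb EF)/C$. For an attribute, take $f_i$ to be the predicted sign times its coordinate vector; the accuracy is $(1+\mathbb EF)/2$. Randomized algorithms are covered by conditioning on their randomness. ∎

## C Comparison with MPNN-U and MPNN-D

We first note that

$$2\max\{\|S\|^2,\|K\|^2,\rho(M)^2\}\ \le\ \lambda_{\rm Dir}\ \le\ 2\|S\|^2+2\|K\|^2. \tag{6}$$

The upper bound follows from $M\otimes M+M^\top\otimes M^\top=2(S\otimes S+K\otimes K)$. For the lower bound, let $z$ be a complex unit vector. Then

$$\lambda_{\rm Dir}\ge\langle zz^*,\Phi(zz^*)\rangle=2|z^*Mz|^2=2|z^*Sz|^2+2|z^*Kz|^2 .$$

Take $z$ to be an eigenvector of $S$, $K$ or $M$ whose eigenvalue has the largest modulus.

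**Lemma C.1 (after [16, 17]).** *Every real $m\times m$ matrix $M$ satisfies*

$$\|K\|\le\Big(\frac2\pi\ln m+\frac4\pi\Big)\|S\|+\rho(M).$$

*Proof.* Choose a complex orthonormal basis in which $M$ is upper triangular. In this basis, $K_{jl}=\operatorname{sgn}(l-j)S_{jl}$ for $j\neq l$, and $|K_{jj}|\le\rho(M)$.

Let $\theta_q=(2q-1)\pi/m$ for $1\le q\le m$. We claim that, for integers $|t|<m$,

$$\operatorname{sgn}(t)=\frac1{\mathrm im}\sum_{q=1}^m\cot(\theta_q/2)\,e^{\mathrm it\theta_q}.$$

The cosine terms cancel under $\theta\mapsto2\pi-\theta$. For $t\ge1$, the sine terms are evaluated using

$$\cot(\theta/2)\sin t\theta=1+2\sum_{s=1}^{t-1}\cos s\theta+\cos t\theta$$

and the identity $\sum_q\cos s\theta_q=0$ for $0<s<m$. Both sides are odd in $t$, so the claim follows.

Each matrix $(e^{\mathrm i(l-j)\theta}S_{jl})$ is unitarily equivalent to $S$. The off-diagonal part of $K$ therefore has norm at most $\|S\|$ times

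$$\frac1m\sum_q|\cot(\theta_q/2)|\le\frac4\pi\sum_{q\le m/2}\frac1{2q-1}\le\frac2\pi\ln m+\frac4\pi .\qquad∎$$

**Lemma C.2 (after [16]).** *For every $s\ge3$ there is a real nilpotent $2s\times2s$ matrix $N_s$ whose symmetric part has norm at most $1$ and whose skew-symmetric part has norm at least $\frac2\pi(\ln s-1)$.*

*Proof.* Let $T$ be the strictly upper triangular $s\times s$ matrix with $T_{jl}=1/(\pi(l-j))$ for $l>j$. Let $J$ be the rotation of the plane by a right angle. Then $N_s=2T\otimes J$ is nilpotent. Its symmetric part is $(T-T^\top)\otimes J$, and its skew-symmetric part is $(T+T^\top)\otimes J$.

The matrix $T-T^\top$ is Toeplitz, with symbol $\mathrm i(\pi-\theta)/\pi$ on $(0,2\pi)$, so its norm is at most $1$. Testing $T+T^\top$ on the constant vector gives

$$\|T+T^\top\|\ge\frac2{\pi s}\sum_{t=1}^{s-1}\frac{s-t}t\ge\frac2\pi(\ln s-1).\qquad∎$$

*Proof of Theorem 4.3.* The ratio defining $\Gamma_C$ is invariant under scaling $M$. We may thus take the supremum over all real $(C-1)\times(C-1)$ matrices with $\max\{\lambda_{\rm U},\lambda_{\rm D}\}=2$. This maximum is nonzero whenever $M\neq0$, by Lemma C.1.

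Then $\|S\|\le1$ and $\rho(M)\le\sqrt2$. By (6) and Lemma C.1,

$$\Gamma_C\le1+\Big(\frac2\pi\ln C+3\Big)^2 .$$

For $C\ge7$, take $s=\lfloor(C-1)/2\rfloor$ and pad $N_s$ with zeros. By (6) and Lemma C.2,

$$\Gamma_C\ge\frac4{\pi^2}(\ln s-1)^2 .$$

The two bounds give the asymptotic formula.

For $C=2$, the matrix $M$ is a scalar, and $\lambda_{\rm Dir}=\lambda_{\rm U}\ge\lambda_{\rm D}$.

For $C=3$, we have $\det M=\det S+\|K\|^2$, so $\|K\|^2\le\rho(M)^2+\|S\|^2$. By (6), $\lambda_{\rm Dir}\le2\lambda_{\rm U}+2\lambda_{\rm D}$, and hence $\Gamma_3\le4$. The matrix

$$M=\begin{pmatrix}1&\sqrt3\\-\sqrt3&-1\end{pmatrix}$$

has $\lambda_{\rm U}=\lambda_{\rm D}=2$ and $MM^\top+M^\top M=8I$, so $\lambda_{\rm Dir}=8$. ∎

*Proof of Theorem 4.4.* Let $X$ be the matrix of Appendix A.1 for the list $(N_s,N_s^\top)$. After conjugating $N_s$ by an orthogonal matrix, we may assume that $X$ fixes the first coordinate vector.

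We take $M$ to be a direct sum of copies of $\gamma N_s$ and a zero block, with $\gamma>0$ small enough that $B\ge0$. The values of $\lambda$ are those of a single copy, by the trace formula in Appendix A.1. The corresponding direct sum of copies of $X$ serves in Lemma A.2. With $d=1/(4\gamma^2)$,

$$d\lambda_{\rm U}\le\tfrac12,\qquad\lambda_{\rm D}=0,\qquad d\lambda_{\rm Dir}\ge\frac2{\pi^2}(\ln s-1)^2 .$$

Suppose that the first coordinate of some copy is a $\pm1$ attribute of the class. Predict it by the sign of that coordinate of $u^{(k)}$. By (5) and Chebyshev's inequality, for each $\varepsilon>0$ and all large $k$, the error probability is $O(1/\ln^2s)$, with an absolute constant.

(a) Take $C=2^r$ equally likely classes in $\{\pm1\}^r$, with the nonempty products of attributes as the coordinates of $\xi$. Let $s=\lfloor(C-1)/(2r)\rfloor$. Use $r$ copies, and order the coordinates so that attribute $j$ is the first coordinate of copy $j$.

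Dir-GNN recovers all attributes except with probability $O(r/\ln^2s)=O(1/r)$. Since $\operatorname{tr}M=0$, the edge homophily is $1/C$. Both quantities are below $\eta$ for large $r$. Theorem 4.1(a) applies to both baselines.

(b) Take the attribute model with $r=2s$ and $N=\gamma N_s$, for large $s$. The claim about Dir-GNN was just proved. For MPNN-D, the proof of Theorem 4.1 gives $\sup_k\|Q_k\|=O(\varepsilon)$, so the accuracy on an attribute is at most $1/2+O(\sqrt\varepsilon)$. Theorem 4.2 covers all algorithms on the undirected graph. ∎

*Proof of Proposition 4.5.* If $h=1$, then $M=I$ and the ratio is $1$. Otherwise write $H=hI+(1-h)H'$. The matrix $H'$ is stochastic with stationary distribution $p$, so it is a contraction on $L^2(p)$. Hence $\|K\|\le1-h$. Moreover,

$$\|S\|\ge\frac{\operatorname{tr}M}{C-1}\ge\frac{Ch-1}{C-1}.$$

Both inequalities now follow from (6).

For the last claim, take equally likely classes in $\mathbb Z_4\times\{1,\dots,C/4\}$. Let $H'$ add one to the first coordinate and resample the second uniformly. Then $M$ is normal, with eigenvalues $h$, $2h-1$ and $h\pm\mathrm i(1-h)$. For $h\ge1/3$, this gives $\lambda_{\rm U}=2h^2$. By (6) and $\lambda_{\rm Dir}\le2\|M\|^2=2\rho(M)^2$, we get $\lambda_{\rm Dir}=2(h^2+(1-h)^2)$. ∎
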